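\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\vol}{vol}

\title{Optimal Data Compression for Online Distributionally\\ Robust Optimization via Irrevocable Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal error exponent of online clustering for Wasserstein distributionally robust optimization (DRO). Each datapoint in the unit ball of $\R^d$ receives one of $K$ labels on arrival, labels are never revised, and each cluster is replaced by its mean. We give a deterministic rule whose error after $t$ points is $K^{-2/d+o(1)}+O(K/t)$, on every stream and for all Lipschitz convex functions at once. This lowers the limiting regret bound of compressed online DRO from order $K^{-1/d}$ to $K^{-2/d+o(1)}$, without independence or smoothness. No clustering has a better exponent, even with hindsight. The $o(1)$ is necessary: for $d\ge3$, every irrevocable rule loses a factor $\exp(c\sqrt{\log K})$, while for $d\le2$ logarithmic factors suffice. The proof rests on a maximal version of Dudley's approximation theorem for martingales of convex functions. We also give a rule with exponent $2/(d+2)$, up to a logarithm, that solves one convex program per datapoint.
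\end{abstract}

\section{Introduction}
Decisions under uncertainty are often recomputed as data arrive. Wasserstein distributionally robust optimization (DRO) equips such decisions with out-of-sample certificates \citep{mek}, but its reformulations gain constraints with every datapoint. \citet{ws} keep the problem size fixed by grouping the stream into $K$ clusters and centering the ambiguity set at the cluster means. They assume independent data and a partition that is frozen after finitely many steps, and bound the limiting regret by a multiple of the Wasserstein distance between the true and compressed distributions. For a distribution with a density in $\R^d$, this distance is at least of order $K^{-1/d}$.

Cluster means can be much more accurate when the clusters suit the loss. Averaging is exact for affine functions, and a Lipschitz convex function known in advance admits a partition with error $O(K^{-2/d})$. In DRO, however, one clustering must serve every decision and every dual multiplier. Online, it must also place each point before seeing the rest of the data. We show that the exponent $2/d$ survives both requirements, even if points can never be moved and clusters can never be merged.

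\subsection{Our contributions}
\begin{itemize}
\item {\it Irrevocable clustering with the optimal exponent:} We construct a deterministic rule with error $K^{-2/d+o(1)}+O(K/t)$ for all Lipschitz convex functions, all bounded streams and all times (Theorem~\ref{thm:main}).
\item {\it A martingale approximation theorem:} About $\eta^{-d/2}$ ellipsoids suffice to cover the ball by regions on which one convex function is affine up to $\eta$. We prove that $\eta^{-d/2-o(1)}$ ellipsoids suffice, in expectation, for the whole trajectory of a martingale of convex functions (Theorem~\ref{thm:mart}).
\item {\it Regret analysis and lower bounds:} We obtain limiting DRO regret $K^{-2/d+o(1)}$ and show that the exponent is optimal. Frozen partitions cannot beat $K^{-1/d}$ on general streams. From dimension three on, irrevocability costs more than any power of $\log K$ (Section~\ref{sec:perf}).
\item {\it Efficient rules:} Our main rule uses a potential that we do not know how to evaluate efficiently. We give a tractable rule with exponent $2/(d+2)$ and absolute constants, and an elementary nearly optimal rule for $d\le2$ (Section~\ref{sec:fast}).
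\end{itemize}

\subsection{Related work}
\paragraph{Clustering and online DRO.}
\citet{mro} introduce DRO around cluster means and obtain second-order bounds for smooth concave losses. Kinks add a first-order term, which persists in the online analysis of \citet{ws}, the work closest to ours. \citet{cfs} update decisions by online learning, which is a different task from compressing the objective at all decisions.

\paragraph{Second-order quantization.}
The rate $K^{-2/d}$ for one convex function goes back to \citet{dudley} and \citet{bi}. \citet{kt} prove the corresponding rate for mutual information by offline merging, and \citet{lmp} treat Lipschitz convex functions for optimal quantizers on the line. These constructions know the function or the distribution in advance.

\paragraph{Clustering and sketching with streaming data.}
Irrevocable labels have been studied for the fixed $k$-means objective \citep{lss}. For uniform accuracy over Lipschitz convex functions in general dimension, we know no earlier irrevocable guarantee better than the $K^{-1/d}$ of a fixed grid. Other kinds of summaries are available. By the entropy bound of \citet{bron}, a random subsample of size $K$ has expected error $O(K^{-2/d})$ when $d\ge5$, and hinge losses admit smaller sketches \citep{abl,llw}. A subsample does not label the data, and provides neither a deterministic guarantee nor Jensen's lower bound.

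\paragraph{Techniques.}
Our local geometry is that of Macbeath regions, and Lemma~\ref{lem:static} adapts the volume-product argument of \citet{nnr}. The induction on scales is inspired by the proof of multilinear Kakeya in \citet{guth}. Converting a martingale inequality into an online algorithm through a Bellman function follows \citet{frs}. The lower bound uses laminates of Hessians, as in \citet{cfm}.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. The set $\cF$ consists of the convex $1$-Lipschitz functions $\phi:\R^d\to\R$ with $\phi(0)=0$. It is convex, and compact under locally uniform convergence. Constants $c,C>0$ depend only on $d$ unless stated otherwise. For a finite measure $\mu$ with mass $|\mu|$ and mean $\bar u$, and convex $\phi$, let
\begin{equation}\label{eq:jensen}
\cJ(\mu,\phi)=\int\phi\,d\mu-|\mu|\phi(\bar u)=\min_{\ell\le\phi,\ \ell\text{ affine}}\int(\phi-\ell)\,d\mu .
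\end{equation}
This {\it Jensen sum} is nonnegative, linear in $\phi$ and superadditive in $\mu$. We identify a cluster with its counting measure.

\section{The online stochastic problem}\label{sec:problem}
We minimize an expected loss $f(u,x)$ over a decision set $\mathcal X$, which may be mixed-integer. The uncertainty $u$ lies in a closed convex set $S\subseteq\R^d$. The ground norm $\|\cdot\|$ is scaled so that $\|\cdot\|\le|\cdot|$.

\begin{assumption}\label{ass:loss}
For each $x$, the loss $f(\cdot,x)$ is a maximum of $J$ concave functions that are $L$-Lipschitz on $S$ for $\|\cdot\|$. Alternatively, $S=\R^d$ and $f(\cdot,x)$ is convex and $L$-Lipschitz, in which case we put $J=1$.
\end{assumption}

\paragraph{Streaming data.}
The datapoints $u_1,u_2,\dots\in S\cap B$ are arbitrary, and may depend on earlier outputs of a deterministic algorithm. Let $\hat{\mathbf P}_t$ be the empirical distribution of the first $t$ points. Given a partition of these points into at most $K$ clusters, $\hat{\mathbf P}^K_t$ is obtained by moving each point to its cluster mean.

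\subsection{DRO over time}
Fix an order $p\in[1,\infty]$ and nonincreasing radii $\varepsilon_t\ge0$. The nominal and compressed objectives are
\[
\bar f_t(x)=\sup_{W_p(\hat{\mathbf P}_t,\mathbf Q)\le\varepsilon_t}\E_{\mathbf Q}f(u,x),\qquad
\bar f^K_t(x)=\sup_{W_p(\hat{\mathbf P}^K_t,\mathbf Q)\le\varepsilon_t}\E_{\mathbf Q}f(u,x),
\]
with $\mathbf Q$ supported on $S$. Let $x^K_t$ minimize $\bar f^K_t$ to tolerance $\delta$. Following \citet{ws}, we measure the dynamic regret
\[
R(T,K)=\frac1T\sum_{t=1}^T\Big(\bar f_{t+1}(x^K_t)-\inf_{x\in\mathcal X}\bar f_{t+1}(x)\Big).
\]

\subsection{Online clustering requirements}
\begin{definition}[Irrevocable rule and clustering error]
An irrevocable rule gives $u_t$ a label in $\{1,\dots,K\}$ that depends only on $u_1,\dots,u_t$. A cluster consists of all points that have received the same label. The error of a clustering is
\[
\err_t=\sup_{\phi\in\cF}\big(\E_{\hat{\mathbf P}_t}\phi-\E_{\hat{\mathbf P}^K_t}\phi\big).
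\]
\end{definition}
This one quantity controls all the DRO objectives above.

\begin{lemma}[Static bound]\label{lem:transfer}
For every order, radius and decision, $|\bar f_t(x)-\bar f^K_t(x)|\le JL\,\err_t$.
\end{lemma}

It is enough to design rules for a known horizon, because labels can be reused once their old contents are negligible.

\begin{lemma}[Removing the horizon]\label{lem:horizon}
Suppose that for each $T$ some irrevocable rule with $K_1$ labels has total Jensen sum at most $aT+b(T)$, for all $\phi\in\cF$ and all streams of length at most $T$. Let $\eta\in(0,1]$ and $m=\lceil\log_2(1/\eta)\rceil+1$. Then some irrevocable rule with $mK_1$ labels satisfies $\err_t\le2a+4\eta+t^{-1}\sum b(2^i)$ for all $t$. The sum is over the $m$ largest integers $i\ge0$ with $2^i\le t$, or all of them if there are fewer.
\end{lemma}

\section{Our online algorithm}\label{sec:alg}
\begin{theorem}[Main result]\label{thm:main}
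For every $d\ge1$ and $\gamma>0$ there is a constant $C_{d,\gamma}$ such that, for every $K$, a deterministic irrevocable rule satisfies
\[
\err_t\le C_{d,\gamma}\big(K^{-2/d+\gamma}+K/t\big)
\]
for every stream in $B$ and every $t\ge1$.
\end{theorem}

\subsection{Cluster supports}
Our cluster supports are overlapping ellipsoids $P=a+E$, where $E$ is centered at $0$. Call $a+E$ and $a'+E'$ {\it neighbors} if each contains the center of the other and $E/2\subseteq E'\subseteq2E$. Fix a maximal family with no two distinct neighbors, and call its members {\it tiles}. For convex $F$, define
\[
\Delta_F(z,v)=F(z+v)+F(z-v)-2F(z),\qquad M_F(z,\eta)=\{v:\Delta_F(z,v)\le\eta\}.
\]
On the Macbeath region $z+M_F(z,\eta)$, the function $F$ is within $\eta$ of each of its tangents at $z$.

\begin{definition}[Critical tile]
Let $\kappa=16\sqrt d$ and $\kappa'=129\sqrt d\,\kappa$. The tile $a+E$ is $\eta$-critical for $F$ if $\Delta_F(a,\cdot)<\eta$ on $\kappa E$ and $\Delta_F(a,\cdot)>\eta$ on the boundary of $\kappa'E$.
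\end{definition}

\begin{lemma}[Critical tiles cover]\label{lem:tiles}
If $F:\R^d\to\R$ is strongly convex, then every point lies in an $\eta$-critical tile. If $a+E$ is $\eta$-critical and contains $z$, then
\begin{equation}\label{eq:comp}
(\kappa/4)E\subseteq M_F(z,\eta)\subseteq4\kappa'E .
\end{equation}
\end{lemma}

Fix $\eta\in(0,1]$. For a tile $P$ meeting $B$, let $U_P$ be the set of $\phi\in\cF$ such that $P$ is $\eta$-critical for $\phi+|\cdot|^2$. This set is open in $\cF$. Different functions need different tiles, and the next theorem limits how many tiles a martingale can need over time. All martingales are defined on finite probability spaces.

\begin{theorem}[Martingale approximation]\label{thm:mart}
Let $N(\eta)$ be the supremum, over $\cF$-valued martingales $(\phi_t)$ of any length, of $\E\,\#\{P:\phi_t\in U_P\text{ for some }t\}$. Then $N(\eta)\le\eta^{-d/2-o(1)}$ as $\eta\to0$.
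\end{theorem}

The idea is to compare the geometry at time $t$ with that of the terminal function. If the terminal function is curved in all directions on a tile, the tile can be charged to that single function. Otherwise, convexity forces the terminal function to be nearly affine along a subspace throughout a larger tile. The count then splits into a static count across the subspace and a martingale count along it, in lower dimension.

\subsection{The update}
For a set $\cA$ of open tiles, define
\[
V_0(\phi,\cA)=\sup\E\,\#\{P\notin\cA:\phi_t\in U_P\text{ for some }t\ge0\},
\]
where the supremum is over $\cF$-valued martingales with $\phi_0=\phi$. Let $V(\cdot,\cA)$ be the upper semicontinuous envelope of $V_0(\cdot,\cA)$. For a tile $P=a+E$ with semi-axis vectors $v_1,\dots,v_d$, put $c_P(\phi)=\sum_i\Delta_\phi(a,\sqrt d\,v_i)$, and let $n_P$ count the points labeled $P$. The algorithm maximizes
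\[
\Psi(\phi)=\sum_{P\in\cA}\Big(n_Pc_P(\phi)-\frac{c_P(\phi)^2}{\eta}\Big)+\lambda V(\phi,\cA).
\]
The linear term bounds the error so far, the quadratic term stabilizes the maximizer, and the last term prices future labels.

\begin{algorithm}[h]
\caption{Irrevocable clustering with horizon $T$}\label{alg:main}
\begin{algorithmic}[1]
\State {\bf given} $\eta$ and $T$, set $\lambda=\eta T/N(\eta)$ and $\cA=\emptyset$
\For{$t=1,\dots,T$}
\Repeat
\State $\phi^\star\gets$ a maximizer of $\Psi$ over $\cF$
\State $P\gets$ a tile containing $u_t$ with $\phi^\star\in U_P$ \Comment{See Lemma~\ref{lem:tiles}}
\State If $P\notin\cA$, add $P$ to $\cA$ with $n_P=0$
\Until{$P$ was already open}
\State Label $u_t$ by $P$ and increase $n_P$ by one
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Algorithm~\ref{alg:main} opens at most $(d+2)N(\eta)$ tiles. At every step, its total Jensen sum is at most $C(\eta T+N(\eta))$ for all $\phi\in\cF$.
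\end{proposition}
Between arrivals, the algorithm retains only the open tiles and their counts. The cluster means require one more vector per label.

\section{Online performance analysis}\label{sec:perf}
Combining Theorem~\ref{thm:main} with Lemma~\ref{lem:transfer} gives a deterministic regret bound.

\begin{corollary}[Dynamic regret]\label{cor:regret}
Under Assumption~\ref{ass:loss}, the rule of Theorem~\ref{thm:main} satisfies, on every stream,
\[
R(T,K)\le C_{d,\gamma}JL\Big(K^{-2/d+\gamma}+\frac{K\log(2T)}T\Big)+\frac{2L\varepsilon_1}T+\delta .
\]
\end{corollary}
The clustering is the same for all losses, feasible sets, orders and radii. Moreover, any uniform out-of-sample guarantee for $\bar f_t$ holds for $\bar f^K_t$ after adding $JL$ times the bound of Theorem~\ref{thm:main}. We next give the limits of these results.

\begin{theorem}[Lower bounds]\label{thm:lower}\leavevmode
\begin{enumerate}
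\item[(a)] Suppose $S=B$ and $\hat{\mathbf P}_t$ converges to the uniform distribution. Every sequence of $K$-clusterings has $\liminf_t\err_t\ge K^{-2/d}/6$. If $\varepsilon_t\to0$, $\delta=0$ and the ground norm is Euclidean, there is a loss with $J=L=1$ for which all of them have $\lim_TR(T,K)=K^{-2/d}/7$.
\item[(b)] If a deterministic rule uses a fixed partition of $B$ after some time $\tau$, then $\liminf_t\err_t\ge K^{-1/d}/4$ on some stream.
\item[(c)] Let $d\ge3$ and let $K$ be large. For every irrevocable rule, even one that is randomized and knows the horizon, there are arbitrarily long fixed streams at whose last step
\[
\E\,\err_t\ge K^{-2/d}\exp\big(c\sqrt{\log K}\big).
\]
\end{enumerate}
\end{theorem}
Thus the factor $K^\gamma$ in Theorem~\ref{thm:main} cannot be replaced by a power of $\log K$ when $d\ge3$. The threshold has a simple origin. A Hessian $H$ requires a density of clusters proportional to $\sqrt{\det H}$, and this function is concave exactly when $d\le2$.

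\section{Fast algorithms for data compression}\label{sec:fast}
We can avoid the Bellman function at the price of a factor $1/\eta$ in the number of labels. The rule below keeps one open cluster per slope in a net, and uses convex conjugates as its potential.

\begin{theorem}[Convex programming rule]\label{thm:fast}
For every $\eta\in(0,1]$, there is a deterministic irrevocable rule with $K\le(C/\eta)^{d/2+1}\log(2/\eta)$ labels and $\err_t\le C(\eta+\sqrt{K/t})$ for all streams and times. Here $C$ is absolute. Each step solves one second-order cone program of size polynomial in $K$.
\end{theorem}

In low dimension, dyadic refinement suffices. It resembles the tree sketches of \citet{abl}.

\begin{proposition}[Dimensions one and two]\label{prop:low}
For $d\le2$, a deterministic irrevocable rule satisfies $\err_t\le C\log^3(2K)\,(K^{-2/d}+1/t)$.
\end{proposition}

\section{Conclusions}
The optimal error exponent of clustering for online DRO is $2/d$, and it can be attained on arbitrary bounded streams without revising a single label. Our results are theoretical, and the constants in Theorem~\ref{thm:main} depend on the dimension. The exact subpolynomial price of irrevocability for $d\ge3$ remains open, as does an efficient rule with the optimal exponent.

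\appendix
\section{Proofs of Section~\ref{sec:problem} results}
\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Fix $x$. For finite $p$ and $\varepsilon>0$, strong duality \citep{gk} writes the worst-case expectation around $\mathbf P$ as
\[
\inf_{\lambda\ge0}\big(\lambda\varepsilon^p+\E_{\mathbf P}\psi\big),\qquad \psi(u)=\sup_{\zeta\in S}\big(f(\zeta,x)-\lambda\|\zeta-u\|^p\big).
\]
For $p=\infty$ or $\varepsilon=0$, it equals $\E_{\mathbf P}\psi$ with $\psi(u)=\sup\{f(\zeta,x):\zeta\in S,\ \|\zeta-u\|\le\varepsilon\}$.

Given $u,u',\zeta\in S$, moving $\zeta$ toward $u'$ by at most $\|u-u'\|$ gives $\zeta'\in S$ with $\|\zeta'-u'\|\le\|\zeta-u\|$. So $\psi$ is either $L$-Lipschitz on $S$ or identically infinite, and we can discard the latter values of $\lambda$.

If $f$ is convex and $S=\R^d$, then $\psi$ is a supremum of convex functions after the substitution $\zeta=u+v$, and we are done. Otherwise $\psi=\max_j\psi_j$, where each $\psi_j$ is $L$-Lipschitz by the same argument and concave by partial maximization. Then
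\[
\psi=\max_j\Big(-\sum_{i\ne j}\psi_i\Big)-\Big(-\sum_i\psi_i\Big)
\]
is a difference of convex $JL$-Lipschitz functions, which extend as such to $\R^d$. Clustering lowers the expectation of each by an amount in $[0,JL\,\err_t]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:horizon}]
Run the rule with horizon $2^i$ on the times $2^i\le t<2^{i+1}$, and cycle through $m$ disjoint pools of labels. At time $t$, the last $m$ runs have distinct pools and total horizon at most $2t$. There are at most $\eta t$ older points. For each label, use in \eqref{eq:jensen} a tangent at the mean of its recent points, or at $0$ if there are none. Each older point then contributes at most $4$.
\end{proof}

\section{Proofs of Section~\ref{sec:alg} results}
\subsection{Geometric and probabilistic tools}
The function $\Delta_F(z,\cdot)$ is even, convex and zero at $0$. Hence $M_F(z,\Lambda\eta)\subseteq\Lambda M_F(z,\eta)$ for $\Lambda\ge1$. Writing $M(z)=M_F(z,\eta)$, we also have
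\begin{equation}\label{eq:doubling}
y\in z+\tfrac18M(z)\quad\Longrightarrow\quad\tfrac14M(z)\subseteq M(y)\subseteq4M(z).
\end{equation}
Indeed, after subtracting a tangent at $z$, we have $F\ge0$ everywhere and $F\le\eta$ on $z+M(z)$. If $y-z$ and $v$ lie in $M(z)/2$, then $\Delta_F(y,v)\le2\eta$, which gives the first inclusion. Under the hypothesis of \eqref{eq:doubling}, it follows that $z-y\in M(y)/2$, so we can exchange $y$ and $z$.

We use John's theorem throughout: the maximal ellipsoid $E_M$ of a symmetric convex body $M$ satisfies $E_M\subseteq M\subseteq\sqrt d\,E_M$. Two such bodies are {\it comparable} if each lies in a bounded multiple of the other. By affine invariance and compactness, only $O(1)$ tiles $a+E$ contain a given point and have $E$ comparable to a given body.

\begin{proof}[Proof of Lemma~\ref{lem:tiles}]
By maximality, $z+E_{M(z)}/(16\kappa)$ is a neighbor of some tile $a+E$. Then $z\in a+E$, and \eqref{eq:doubling} gives $2\kappa E\subseteq M(a)\subseteq128\sqrt d\,\kappa E$. This tile is critical. Conversely, any critical tile has $\kappa E\subseteq M(a)\subseteq\kappa'E$, so \eqref{eq:doubling} gives \eqref{eq:comp}.
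\end{proof}

\begin{lemma}[One function]\label{lem:static}
If $\phi:\R^k\to\R$ is convex with oscillation at most $4$ on $2B$, and $s\in(0,1]$, then
\[
\int_B\frac{dz}{\vol(M_\phi(z,s)\cap B)}\le C_k\,s^{-k/2}.
\]
\end{lemma}
\begin{proof}
Let $F=\phi+|\cdot|^2$, so that $M_F(z,s)\subseteq M_\phi(z,s)\cap B$. Let $D(z)$ be the set of slopes $q$ for which $z$ minimizes $F-\langle q,\cdot\rangle$ to within $s$. Its support function is $v\mapsto\inf_{r>0}(F(z+rv)-F(z)+s)/r$.

Suppose the width of $D(z)$ along $v$ is below $s$. After subtracting a tangent at $z$, there are $r,r'>0$ with
\[
\frac{F(z+rv)+s}r+\frac{F(z-r'v)+s}{r'}<s .
\]
Since now $F\ge0$, we have $r,r'>1$, and convexity gives $\Delta_F(z,v)<s$. Thus $M_F(z,s)$ contains $s$ times the polar of $D(z)-D(z)$. John's theorem and $\vol(D-D)\le C_k\vol D$ yield $1/\vol M_F(z,s)\le C_ks^{-k}\vol D(z)$.

For $z\in B$ we have $D(z)\subseteq8B$. For fixed $q$, strong convexity confines $\{z:q\in D(z)\}$ to a ball of radius $\sqrt s$. Fubini's theorem gives $\int_B\vol D(z)\,dz\le C_ks^{k/2}$.
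\end{proof}

We write $\E_t$ for conditional expectation at time $t$. The next lemma is the classical energy inequality \citep{garsia}.

\begin{lemma}[Exponential tails]\label{lem:energy}
Let $X_t$ be adapted and nondecreasing, with $X_{-1}=0$ and terminal value $X$. If $\E_t[X-X_{t-1}]\le b$ for all $t$, then $\E X^m\le m!\,b^m$. In particular $\E e^{X/(2b)}\le2$, and the maximum of $n$ such variables has mean at most $2b\log(2n)$.
\end{lemma}
\begin{proof}
Bound $X^m$ by $m!$ times the sum of products of increments over $t_1\le\dots\le t_m$. Condition successively, starting with the last index.
\end{proof}

\subsection{From tiles to volumes}
The induction needs a larger class of martingales. Let $(\phi_t)$ be any martingale of finite convex functions on $\R^d$, and put $F_t=\phi_t+|\cdot|^2$. Call $t$ {\it active} if $\phi_t$ has oscillation at most $4$ on $2B$. Define
\[
\rho(z)=\max_{t\text{ active}}\frac1{\vol M_{F_t}(z,\eta)},\qquad I_d(\eta)=\sup\E\int_B\rho(z)\,dz,
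\]
where the supremum is over all such martingales and an empty maximum is $0$. Put $I_0=1$. At active times, $c\eta B\subseteq M_{F_t}(z,\eta)\subseteq\sqrt\eta\,B$ for $z\in\frac32B$. So $c\le I_d(\eta)\le C\eta^{-d}$.

\begin{lemma}\label{lem:count}
Let $Z(\eta)$ count the tiles that meet $B$ and are $\eta$-critical for $F_t$ at some active time. Then $\E Z(\eta)\le C\log^2(2/\eta)\,I_d(\eta)$.
\end{lemma}
\begin{proof}
Let $m(z)$ be the number of these tiles containing $z$. By \eqref{eq:comp}, they lie in $\frac32B$ and $Z\le C\int_{3B/2}m\rho$. Covering $\frac32B$ by balls of radius $1/4$ and rescaling gives $\E\int_{3B/2}\rho\le CI_d(\eta)$.

Fix $z$. For a basis $\mathbf v=(v_1,\dots,v_d)$, define
\[
\ell_{\mathbf v}(F)=\frac1\eta\sum_i\Delta_F(z,v_i)-\log|\det\mathbf v|,\qquad\omega(F)=\min_{\mathbf v}\ell_{\mathbf v}(F).
\]
Hadamard's inequality and $\Delta_{F_t}(z,v)\ge2|v|^2$ give $\omega(F_t)\ge0$ at all times. With $M=M_{F_t}(z,\eta)$, the axes of $E_M$ give $\omega(F_t)\le C-\log\vol M$. This is at most $C\log(2/\eta)$ at active times.

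Suppose $\ell_{\mathbf v}(F_t)\le\omega(F_t)+1$, and let $s=\eta^{-1}\sum_i\Delta_{F_t}(z,v_i)$. Since $v_i\in(1+s)M$, we get $s-d\log(1+s)\le C$. Hence $s\le C$, and also $|\det\mathbf v|\ge c\vol M$. So $M$ is comparable to the convex hull of the $\pm v_i$.

Starting from any time, choose a minimizing basis at the next active time. Replace it by a new minimizer at each active time at which it is more than $1$ from optimal. The process $\ell_{\mathbf v}(F_t)$, evaluated at the current basis, is nonnegative. It is a martingale apart from drops of at least $1$ at replacements. The conditional expected number of bases is therefore at most $C\log(2/\eta)$. By \eqref{eq:comp}, each basis accounts for $O(1)$ tiles containing $z$.

Lemma~\ref{lem:energy} now applies to $m(z)$ with $b=C\log(2/\eta)$. Since $\rho\le C\eta^{-d}$, the event $m(z)>C'\log^2(2/\eta)$ contributes $O(1)$ to $\E[m(z)\rho(z)]$ when $C'$ is large.
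\end{proof}

\subsection{One step between scales}
Assume inductively that $I_j(\eta)\le\eta^{-j/2-o(1)}$ for $j<d$. Fix $\beta\in(0,1/8]$, let $\eta\to0$, and put
\[
\Lambda_k=\eta^{-\beta^{d-k}/2},\qquad A_k=\Lambda_k^4,\qquad k=1,\dots,d .
\]
Note that $A_{k-1}=\Lambda_k^{4\beta}$. Let $G$ be the terminal value of $(F_t)$. For $z\in B$ and active $t$, define
\[
M=M_{F_t}(z,\eta)\cap\tfrac1{4\kappa'}M_{F_t}(z,\Lambda_1\eta),\qquad h=\max_{v\in M}\Delta_G(z,v),\qquad M'=M_G(z,h).
\]
The body $M$ is known at time $t$ and is comparable to $M_{F_t}(z,\eta)$. The height $h$ and the body $M'$ also depend on $G$.

Let $a_1\le\dots\le a_d$ be the semi-axes of $E_{M'}$ in coordinates where $E_M$ is the unit ball, and let $a_{d+1}=\infty$. The {\it rank} of $G$ at $(z,t)$ is the least $k\ge1$ with $a_{k+1}\ge A_k$. If $W$ is the span of the $d-k$ longest axes, then
\begin{equation}\label{eq:rank}
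M'\supseteq cA_k(M\cap W),\qquad\text{and}\qquad M'\subseteq CA_{k-1}M+W\quad\text{if }k\ge2 .
\end{equation}
The {\it type} of $(z,t)$ is the least $k\ge2$ with $\E_t[h\mathbf 1\{\text{rank}=k\}]\ge\eta/(2d)$, and is $1$ if there is no such $k$. The type is known at time $t$. For type $1$,
\begin{equation}\label{eq:type1}
\E_t[\Delta_G(z,v)\mathbf 1\{\text{rank}=1\}]\ge\eta/2\qquad\text{whenever }v\in M,\ \Delta_{F_t}(z,v)=\eta .
\end{equation}

\begin{lemma}\label{lem:step}
Fix $k$ and a tile $P$, and write $\Lambda=\Lambda_k$. Call an active time $P$-active if $P$ is $\Lambda\eta$-critical for $F_t$. Let $\rho_P(z)$ be the maximum of $1/\vol M$ over the $P$-active times at which $(z,t)$ has type $k$. Uniformly in $P$ and the martingale,
\[
\E\int_{P\cap B}\rho_P(z)\,dz\le\Lambda^{d/2+4d\beta+o(1)}\,\Pr(\text{some time is $P$-active}).
\]
\end{lemma}
\begin{proof}
{\it Normalization.} Condition on the history up to the first $P$-active time. Map $P$ affinely to the unit ball, which we again call $B$. This preserves $dz/\vol M$ and \eqref{eq:rank}. Subtract from $G$ a tangent at $0$, divide by $\Lambda\eta$, and keep the notation $F_t=\E_tG$. Now $G\ge G(0)=0$, and the height $\eta$ has become $1/\Lambda$.

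Put $\|G\|=\sum_i\Delta_G(0,\kappa e_i)$. Then $G\le\|G\|$ on $16B$, so $G$ is $(\|G\|/8)$-Lipschitz on $8B$. At $P$-active times, criticality, \eqref{eq:comp} and $\Lambda_1\le\Lambda$ give
\begin{equation}\label{eq:norm}
0\le F_t\le1\text{ on }16B,\qquad\E_t\|G\|\le d,\qquad c\Lambda^{-1}B\subseteq M\subseteq B,\qquad h\le2\|G\| .
\end{equation}
From now on, all pairs $(z,t)$ have $z$ in the domain of integration and $t$ $P$-active.

{\it Flatness.} Suppose $G$ has rank $k$ at $(z,t)$. By \eqref{eq:rank} and \eqref{eq:norm}, $G(z+w)\le h+2G(z)\le4\|G\|$ for all $w\in W$ with $|w|\le\ell$, where $\ell=c\Lambda^3$. Take $y\in3B$ and $w\in W$ with $0<\theta=|w|/\ell\le1/2$. Write
\[
y+w=(1-\theta)y'+\theta(z+w/\theta),\qquad y'=\frac{y-\theta z}{1-\theta}.
\]
Since $|y'-y|\le8\theta$, convexity gives
\begin{equation}\label{eq:flat}
G(y+w)\le G(y)+5\|G\|\,|w|/\ell .
\end{equation}
Apply this in both directions between $y$ and its orthogonal projection $\pi_Wy$ onto $W^\perp$. We obtain
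\begin{equation}\label{eq:cyl}
|G(y)-G(\pi_Wy)|\le C\Lambda^{-3}\|G\|\qquad\text{for all }y\in3B .
\end{equation}

{\it Case $k=1$.} Fix a list of $n=\Lambda^{O(1)}$ hinge functions $r_i(y)=(\langle\theta_i,y\rangle-b_i)_+$, whose unit normals and offsets $b_i\in[-3,3]$ range over $\Lambda^{-2}$-nets. Suppose $G$ has rank $1$ at some pair. By \eqref{eq:cyl} and piecewise linear interpolation, $G$ is within $C\Lambda^{-2}\|G\|$ on $2B$ of an affine function plus $\sum_i\mu_ir_i$, where $\mu_i\ge0$ and $\sum_i\mu_i\le\|G\|$. Choose one such vector $\mu$ for each outcome that admits one, and put $\mu=0$ otherwise. Define
\[
\bar\mu_i=\max_{t\ P\text{-active}}\E_t\mu_i,\qquad r=\sum_i\bar\mu_ir_i,\qquad Y=\sum_i\bar\mu_i .
\]
For a type $1$ pair and $v$ as in \eqref{eq:type1},
\[
\Delta_r(z,v)\ge\frac1{2\Lambda}-C\Lambda^{-2}>\frac1{4\Lambda}.
\]
Since $\Lambda=\Lambda_1$, the second set in the definition of $M$ contains $cB$ by \eqref{eq:comp}. Considering each ray from $0$ shows that $M_r(z,1/(4\Lambda))\cap cB\subseteq M$. Lemma~\ref{lem:static}, applied to $r/(1+Y)$, yields $\int\rho_P\le C((1+Y)\Lambda)^{d/2}$.

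It remains to bound the moments of $Y$. At a $P$-active time $t$ we have $\sum_i\E_t\mu_i\le d$, so also $\bar\mu_i\le d$. By Doob's inequality, the conditional probability that $\E_s\mu_i\ge b$ for some $s\ge t$ is at most $\E_t\mu_i/b$. Integrating over $1/n\le b\le d$ and summing over $i$ gives
\[
\E_t\sum_i\max_{s\ge t,\ s\ P\text{-active}}\E_s\mu_i\le1+d\log(dn).
\]
The same bound holds from any time, by waiting for the next $P$-active one. Lemma~\ref{lem:energy} gives $\E(1+Y)^{d/2}\le C(\log\Lambda)^{d/2}$, which settles this case.

{\it Case $k\ge2$: a common subspace.} Call a pair {\it significant} for $G$ if the rank is $k$ and $h\ge\|G\|/(4d^2\Lambda)$. By \eqref{eq:norm}, every pair of type $k$ satisfies
\begin{equation}\label{eq:sig}
\E_t[h\mathbf 1\{\text{significant}\}]\ge\frac1{4d\Lambda}.
\end{equation}
Fix an outcome and two significant pairs, with subspaces $W$ and $\tilde W$. Inequality \eqref{eq:flat} for $\tilde W$ shows that the body $M'$ of the first pair contains $c\Lambda^2(B\cap\tilde W)$. By \eqref{eq:rank}, each unit vector of $\tilde W$ is then within $CA_{k-1}\Lambda^{-2}\le C\Lambda^{-3/2}$ of $W$.

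Fix a $\Lambda^{-3/2}$-net of the $(d-k)$-dimensional subspaces. For each outcome, we can thus choose one member $U$ within $C\Lambda^{-3/2}$ of the subspaces of all significant pairs. Let $\pi$ be the projection onto $U^\perp$. For large $\Lambda$, \eqref{eq:rank}, \eqref{eq:norm} and \eqref{eq:cyl} show that every significant pair satisfies
\[
M'\cap B\subseteq CA_{k-1}M+U,\qquad|G-G\circ\pi|\le h/8\quad\text{on }2B .
\]

{\it Splitting the volume.} Let $\Gamma$ be the restriction of $G$ to $U^\perp$ and let $y=\pi z$. The last display gives
\[
M_\Gamma(y,h/2)\cap B\subseteq M'\cap B\cap U^\perp\subseteq CA_{k-1}\,\pi M .
\]
Also $\vol M\ge2^{-d}\vol_k(\pi M)\vol_{d-k}(M\cap U)$, because the fiber of $M$ over any point of $\pi M/2$ contains a translate of $(M\cap U)/2$. Rounding $h/(2\|G\|)$ down to a power of two, we obtain for significant pairs
\begin{equation}\label{eq:split}
\frac h{\vol M}\le\frac{CA_{k-1}^k\,\|G\|\,g(y)}{\vol_{d-k}(M_{F_t}(z,1/\Lambda)\cap U)},\qquad
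g(y)=\sum_s\frac s{\vol_k(M_\Gamma(y,s\|G\|)\cap B)} .
\end{equation}
Here $s$ ranges over the powers of two in $[c/\Lambda,1]$. Lemma~\ref{lem:static} and $k\ge2$ give
\begin{equation}\label{eq:across}
\int_{B\cap U^\perp}g(y)\,dy\le C\sum_ss^{1-k/2}\le C\Lambda^{k/2-1}\log\Lambda .
\end{equation}

{\it The fibers.} For a deterministic subspace $U$ and $y\in B\cap U^\perp$, let
\[
X(U,y)=\int_{y+(B\cap U)}\ \max_{t\ P\text{-active}}\frac{dz}{\vol_{d-k}(M_{F_t}(z,1/\Lambda)\cap U)},
\]
with $X=1$ if $k=d$. The restriction of $(F_t)$ to $y+U$ is a martingale of convex functions, and by \eqref{eq:norm} each $P$-active time is active for it. Adding a quadratic only shrinks Macbeath regions. So the running version of $X(U,y)$ satisfies Lemma~\ref{lem:energy} with $b=I_{d-k}(1/\Lambda)$.

Let $X^*$ be the maximum of $X(U,y)$ over $U$ in our net and $y$ in a $(c/\Lambda)$-net of $B\cap U^\perp$. There are $\Lambda^{O(1)}$ terms, so $\E X^*\le\Lambda^{(d-k)/2+o(1)}$. At $P$-active times, $M_{F_t}(z,1/\Lambda)\supseteq B/(2\Lambda)$ for $z\in2B$. Hence \eqref{eq:doubling} gives $X(U,y)\le CX^*$ for every $y$. The running version $X^*_t$ increases only at $P$-active times, and therefore
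\begin{equation}\label{eq:along}
\E[\|G\|X^*]=\sum_t\E\big[(X^*_t-X^*_{t-1})\,\E_t\|G\|\big]\le d\,\E X^*\le\Lambda^{(d-k)/2+o(1)}.
\end{equation}

{\it Combining the bounds.} The values of $1/\vol M$ fall into $O(\log\Lambda)$ dyadic ranges. For one range, let $\tau(z)$ be the first $P$-active time at which the type is $k$ and $1/\vol M$ lies in that range. Evaluate all quantities at this stopping time, with integrands equal to zero if it does not occur. Then \eqref{eq:sig}--\eqref{eq:along} and Fubini's theorem give
\begin{align*}
\E\int\frac{dz}{\vol M}&\le4d\Lambda\,\E\int\frac{h\mathbf 1\{\text{significant}\}}{\vol M}\,dz\\
&\le CA_{k-1}^k\,\Lambda^{k/2}\log\Lambda\ \E[\|G\|X^*]\le\Lambda^{d/2+4d\beta+o(1)}.
\end{align*}
Summing over the ranges completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mart}]
Each active pair $(z,t)$ has some type $k$, and $z$ lies in a tile that is $\Lambda_k\eta$-critical for $F_t$. Sum Lemma~\ref{lem:step} over tiles and apply Lemma~\ref{lem:count} to obtain
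\[
I_d(\eta)\le\sum_{k=1}^d\Lambda_k^{d/2+4d\beta+o(1)}\,I_d(\Lambda_k\eta).
\]
Let $\alpha=\limsup_{\eta\to0}\log I_d(\eta)/\log(1/\eta)$, which is at most $d$. With $\theta_k=\beta^{d-k}/2$, the recursion gives
\[
\alpha\le\max_k\big(\theta_k(d/2+4d\beta)+(1-\theta_k)\alpha\big).
\]
Thus $\alpha\le d/2+4d\beta$. Letting $\beta\to0$ closes the induction on $d$. For an $\cF$-valued martingale all times are active, so Lemma~\ref{lem:count} proves the theorem.
\end{proof}

\subsection{Analysis of the algorithm}
\begin{proof}[Proof of Proposition~\ref{prop:alg}]
The function $V_0(\cdot,\cA)$ is concave, since a martingale may begin by splitting into two others. If $P\notin\cA$ and $\phi\in U_P$, then every martingale from $\phi$ counts $P$ at time $0$. So $V_0(\phi,\cA)=V_0(\phi,\cA\cup\{P\})+1$. Concavity passes to the envelope $V$, and so does this identity, because $U_P$ is open. Also $0\le V\le N(\eta)$.

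The maximum $\Phi$ of $\Psi$ is attained by compactness. It is nonnegative, as $\phi=0$ shows, and initially at most $\lambda N(\eta)=\eta T$.

{\it Opening a tile.} Replacing $V(\cdot,\cA)$ by $V(\cdot,\cA\cup\{P\})$ lowers $\Psi$ by exactly $\lambda$ on the neighborhood $U_P$ of $\phi^\star$. So $\phi^\star$ remains a local maximizer, and by concavity a global one. The new quadratic term is nonpositive. Hence $\Phi$ drops by at least $\lambda$, and in particular the inner loop terminates.

{\it Labeling a point.} Since $\Psi+c_P^2/\eta$ is concave and $c_P$ is linear,
\[
\Psi(\phi)\le\Phi-\big(c_P(\phi)-c_P(\phi^\star)\big)^2/\eta .
\]
Adding $c_P$ therefore raises $\Phi$ by at most $c_P(\phi^\star)+\eta/4$. By criticality, this is at most $(d+1)\eta$.

It follows that $0\le\Phi\le(d+2)\eta T-\lambda|\cA|$ throughout, which bounds $|\cA|$. Open tiles have $E\subseteq\sqrt\eta\,B$, so $c_P(\phi)^2\le C\eta$ on $\cF$. Consequently $\sum_Pn_Pc_P(\phi)\le\Phi+C|\cA|$. Finally, $E$ lies in the convex hull of the $\pm\sqrt d\,v_i$. So a tangent $\ell$ to $\phi$ at $a$ satisfies $(\phi-\ell)(u)\le\Delta_\phi(a,u-a)\le c_P(\phi)$ for $u\in P$. By \eqref{eq:jensen}, the cluster of $P$ has Jensen sum at most $n_Pc_P(\phi)$.
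\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\gamma<2/d$. Apply Lemma~\ref{lem:horizon} to Proposition~\ref{prop:alg} with $\eta=K^{-2/d+\gamma}$. By Theorem~\ref{thm:mart}, the $m(d+2)N(\eta)$ labels fit within $K$ once $K$ is large in terms of $d$ and $\gamma$. The error is at most $C(\eta+mN(\eta)/t)$. For bounded $K$, use $\err_t\le2$.
\end{proof}

\section{Proofs of Section~\ref{sec:perf} results}
\begin{proof}[Proof of Corollary~\ref{cor:regret}]
The functions $\psi$ in the proof of Lemma~\ref{lem:transfer} are $L$-Lipschitz, so adding one datapoint changes the nominal objective by at most $2L/(t+1)$. Shrinking the radius changes it by at most $L(\varepsilon_t-\varepsilon_{t+1})$. To see this, shorten all displacements in a coupling by the ratio of the radii, as in \citet{ws}. Hence
\[
\sup_x|\bar f_{t+1}(x)-\bar f^K_t(x)|\le JL\,\err_t+\frac{2L}{t+1}+L(\varepsilon_t-\varepsilon_{t+1}).
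\]
The regret at step $t$ is at most $\delta$ plus twice this bound. Sum over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) A uniform point is within $r$ of a given $K$-point set with probability at most $Kr^d$. Its mean squared distance to the set is thus at least $\frac d{d+2}K^{-2/d}\ge K^{-2/d}/3$. Squared distances to subsets of $B$ are uniformly Lipschitz on $B$, so the same bound holds asymptotically for $\hat{\mathbf P}_t$. Let $q\in\cF$ equal $|u|^2/2$ on $B$. Its clustering error is half the mean squared distance to the cluster means, which proves the first claim.

For the second, take $\mathcal X=\{0,1\}$ and $f(u,x)=x(\bar q-q(u)-K^{-2/d}/7)$, where $\bar q$ is the uniform mean of $q$. Eventually the compressed problem selects $x=0$, while $\bar f_t(1)\to-K^{-2/d}/7$.

(b) By volume, some cell contains two points at distance at least $K^{-1/d}/2$. Alternate between them after time $\tau$, and test with the distance to their bisecting hyperplane.

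(c) We work in $[0,1]^d$, since rescaling changes only constants. Let $n\ge1$, let $R\ge C2^n$ be a multiple of $200d$, and put $r_j=R^{-j}$.

{\it A random convex function.} The unit cube is the root of a tree of depth $n$. Divide a node $Q$ at level $j-1$ into $R^d$ cubes of side $r_j$, and discard the outer $R/(200d)$ layers at each face. The remaining cubes, at least $0.99R^d$ of them, are its children. Each child has signs $\sigma_i=(-1)^{\lfloor z_i/r_j\rfloor}$ for $i\le3$, and the eight sign patterns are equally frequent.

Give each internal node an independent fair sign $\xi_Q$. Set $h_i=1$ at the root, and $h_i=h_i(Q)(1+\xi_Q\sigma_i)$ at a child of $Q$. Let $\psi$ be a $2$-periodic $C^{1,1}$ function with $\psi''(s)=(-1)^{\lfloor s\rfloor}$. Let $\chi_Q:\R^d\to[0,1]$ be a rescaled copy of a fixed smooth cutoff, supported in the interior of $Q$ and equal to $1$ on its children. Define
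\[
\phi(z)=|z|^2+\frac12\sum_{i\le3}z_i^2+\sum_{j=1}^n\ \sum_{Q\text{ at level }j-1}\xi_Q\chi_Q(z)\sum_{i\le3}h_i(Q)\,r_j^2\,\psi(z_i/r_j).
\]
On a leaf, the Hessian is $2I+\mathrm{diag}(h_1,h_2,h_3,0,\dots,0)$. At a point of $Q$ outside its children, it is $2I$, plus a diagonal matrix with nonnegative entries $h_i(Q)(1+\xi_Q\chi_Q\sigma_i)$, plus an error of norm $O(2^n/R)$. So $\phi$ is $1$-strongly convex. Its gradient on the cube is $O(1+\sum_j2^jr_j)=O(1)$.

{\it The stream.} Traverse the tree depth first, in a fixed order within each group of children. At $Q$, first visit the children whose three signs are not all equal. Call these steps {\it early}. Then make {\it late} steps to the children with $\sigma_1=\sigma_2=\sigma_3=\xi_Q$, and skip the others.

At a leaf reached with $m$ late steps, output a grid of $\lceil2^{m/2}\rceil^3$ points in the concentric cube of half the side. The grid varies only in the first three coordinates and has spacing at least $2^{-m/2}r_n/4$. Repeat each point $Z$ times, where $Z$ is arbitrary. The number $D$ of distinct points is deterministic, and
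\[
D\ge\Big(0.99R^d\Big(\frac34+\frac{2^{3/2}}8\Big)\Big)^n\ge1.09^nR^{dn}.
\]
While a leaf is being output, the stream has revealed nothing about the signs $\xi_Q$ at its early steps. Each late step doubles all three $h_i$. So, given the stream so far, each $h_i$ of the current leaf has conditional mean $2^m$.

{\it The cost.} Condition on the rule's random bits. Pair each arriving point with an earlier unpaired point that has the same label and a different location, if there is one. Each label ends with at most $Z$ unpaired points. If $K\le D/2$, there are thus at least $DZ/4$ pairs.

A pair from different leaves has Jensen sum at least $r_n^2/16$, by strong convexity. A pair $u,v$ from one leaf has, at the moment it is formed, conditional expected Jensen sum at least $2^m|u-v|^2/4\ge r_n^2/64$. By superadditivity, $\E\,\err_{DZ}\ge cr_n^2$. Some fixed stream therefore satisfies the same bound.

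Finally, take $n=\lfloor c\sqrt{\log K}\rfloor$, and let $R$ be the least multiple of $200d$ with $1.09^nR^{dn}\ge2K$. For small $c$ and large $K$ we have $R\ge C2^n$, and minimality gives $R^{dn}\le CK/1.09^n$. Hence $r_n^2\ge cK^{-2/d}\,1.09^{2n/d}$.
\end{proof}

\section{Proofs of Section~\ref{sec:fast} results}
\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Fix a horizon $T$. Compute labels from the data rounded to an $\eta$-net of $B$ with at most $(3/\eta)^d$ points. This changes the error by at most $2\eta$. Take a $\sqrt\eta$-net of slopes $q$ in $2B$, of size $K_0\le(5/\sqrt\eta)^d$. For $\phi\in\cF$, put $F=\phi+|\cdot|^2/2$, let $F^*$ be its conjugate, and let
\[
D_F(u,q)=F(u)+F^*(q)-\langle q,u\rangle .
\]
Then $0\le F^*(q)\le9/2$. Since $F^*$ is $1$-smooth and $\partial F(u)\subseteq2B$, we have $\min_qD_F(u,q)\le\eta/2$ for $u\in B$.

{\it Fractional labels.} Each slope has one open cluster, a measure $\mu_q$. When its mass reaches $\lambda=\eta T/K_0$, close it and open an empty one. At most $K_1=\lceil K_0(1+1/\eta)\rceil$ clusters appear. Define
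\[
\Psi(\phi)=\sum_{\mu\text{ closed}}\cJ(\mu,F)+\sum_q\Big(\int D_F(u,q)\,d\mu_q(u)-(\lambda+1)F^*(q)\Big).
\]
Initially $\max\Psi\le0$. By \eqref{eq:jensen}, closing a cluster does not increase $\Psi$. Splitting a new point $u$ among the slopes with weights $\pi_q$ replaces $\Psi$ by $\Psi+\sum_q\pi_qD_F(u,q)$. This function is concave in $\phi$, because each convex term $F^*(q)$ has coefficient $|\mu_q|+\pi_q-\lambda-1\le0$. The minimax theorem provides weights for which its maximum is
\begin{equation}\label{eq:socp}
\max_{\phi\in\cF}\big(\Psi(\phi)+\min_qD_F(u,q)\big)\le\max\Psi+\eta/2 .
\end{equation}
Since $\cJ(\mu,\phi)\le\cJ(\mu,F)$, the fractional clusters have total Jensen sum at most $5\eta T+5K_0$.

{\it Rounding.} For each cluster, record the vector in $\R^{d+1}$ given by the actual minus the fractional mass and first moment. A label drawn from $\pi$ would raise the sum of their squared norms by at most $2$ in expectation. Choose the label that minimizes this sum. The norms then add up to at most $\sqrt{2K_1T}$. Use in \eqref{eq:jensen} the tangents at the fractional means, whose coefficient vectors have norm at most $\sqrt5$. The actual Jensen sum exceeds the fractional one by at most $\sqrt{10K_1T}$. Lemma~\ref{lem:horizon} gives the claimed bound.

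{\it Computation.} Problem \eqref{eq:socp} involves $\phi$ only through the numbers $F^*(q)$ and its values at $0$, the net points and the closed cluster means. Introduce these values as variables. Add an affine function $\langle g,\cdot\rangle+b$ with $|g|\le1$ for each such point and each slope. Require all these functions to lie below all the values, and the function of a point to attain its value there. Replace $F^*(q)$ by $|q-g|^2/2-b$, using the function of $q$. This is exact, because $F^*(q)$ is the minimum of that expression over the affine minorants of $\phi$. The result is a second-order cone program of size polynomial in $K$, and $\pi$ is the multiplier of the minimum over $q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Fix $T$ and a dyadic $h\le1/2$. Use the dyadic cubes with sides from $h$ down to $h^2$. The smallest cubes have unlimited capacity, and the others have capacity $\lceil Th^d\rceil$. Label each point by the largest cube that contains it and is not full. At most $h^{-d}$ cubes fill, so $O(h^{-d})$ labels are used.

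A point in a cube with side $r$ and center $a$ contributes at most $\sum_i\Delta_\phi(a,d\,r\,e_i)$ in \eqref{eq:jensen}. These second differences telescope along coordinate rows, so their sum over all cubes of side $r$ meeting $B$ is $O(r^{2-d})$. Each point in a smallest cube contributes $O(h^2)$. For $d\le2$, the total is $O((h^2T+1)\log(1/h))$. Apply Lemma~\ref{lem:horizon} with $\eta=h^2$ and $h^{-d}$ of order $K/\log(2K)$.
\end{proof}

\end{document}
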